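# The Capacity of a Confounded Randomizer

Claude

*Autonomous unpublished manuscript*

Randomized experiments admit uniformly consistent causal inference because the randomizing device is assumed independent of all hidden variables. We drop that assumption. The investigator still controls treatment, and the device affects outcomes only through treatment, but hidden variables may steer the device. For bounded outcomes we give a necessary and sufficient condition for uniformly consistent procedures to exist. For a reusable device with finitely many possible readings, we show that the loss is governed by a capacity $c$, given by a formula that involves one reading. If $c>0$, a minimax error probability $\beta$ under ideal randomization becomes $\beta^{c+o(1)}$ as $\beta\to0$, whatever the experimental problem. For coins whose odds, given the hidden variables and all earlier tosses, lie between $1/\Gamma$ and $\Gamma$, we have $c=\log_2(1+1/\Gamma)$, and the minimax error lies between $\beta^c$ and $5\beta^c$.

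## 1. INTRODUCTION

Robins, Scheines, Spirtes and Wasserman (1999, 2003), hereafter RSSW, drew a line between two kinds of study. Observational studies with hidden confounders do not in general have uniformly consistent tests or shrinking confidence intervals, even under faithfulness. Randomized experiments have both, since no arrow runs from the hidden variables to treatment. But a randomizing device is itself part of the world. To say that it shares no cause with the outcomes is to assume an absence of confounding. Does reliable causal inference then need at least one unconfounded variable? We show that it does not, and we calculate what confounding of the device costs.

The framework is as follows. A hidden variable $U$ fixes how each of $n$ subjects would respond to treatment. It also influences the output $R$ of a device. The investigator sees $R$ and turns it into treatments $X$ by a rule of her choice. The graph is

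$$U\to R\to X\to Y\leftarrow U,$$

so a back-door path from $X$ to $Y$ is open. Her only knowledge of the device is a set of distributions containing the law of $R$ given $U$. We ask two questions.

(1) For which such sets do uniformly consistent procedures exist?

(2) When they exist, how much worse are they than procedures based on ideal randomization?

The answer to (1) is that $R$ must have a summary of $o(n)$ bits that cannot be guessed from $U$. No independence is needed.

The answer to (2) is our main result. Suppose the device has finitely many possible readings and can be read as often as we like. Suppose the law of each reading, given $U$ and the earlier readings, lies in a set $\mathcal P$. We attach to $\mathcal P$ a number $c\in[0,1]$, its capacity. If $c=0$, the device is of no help in estimating the average effect. If $c>0$, optimal error exponents are those of ideal randomization multiplied by exactly $c$. In particular, for outcomes in $[0,1]$, the shortest fixed-length $1-\alpha$ confidence interval for the average effect has half-length

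$$(1+o(1))\sqrt{\frac{2\log(1/\alpha)}{c\,n}} \tag{1}$$

when $\alpha\to0$ and $\log(1/\alpha)=o(n)$. In this sense $n$ subjects are worth $cn$ ideally randomized subjects. The optimal rules are obtained by an existence argument. For coins we also give a polynomial-time version with an arbitrarily small additive error.

Most work following RSSW has strengthened faithfulness (Zhang and Spirtes 2003, Spirtes and Zhang 2014; see also Zhao 2026). The minimax theory of experiments takes an ideal device for granted (Kallus 2021, Hull 2026, Sudijono, Dobriban and Tchetgen Tchetgen 2026). Sensitivity analysis (Rosenbaum 2002) allows biased assignment, but takes the assignment rule as given.

The closest work is in theoretical computer science. Santha and Vazirani (1986) introduced our model of biased coins and proved that no function of them is a better coin. Beigi, Etesami and Gohari (2017) introduced the general sets $\mathcal P$ and used stopped martingales to extract fair bits from some of them. Vazirani and Vazirani (1985) and Chor and Goldreich (1988) ran randomized algorithms on weak sources by repeating them many times, which cannot be done with an experiment on fixed subjects. Zuckerman (1997) connected weak sources with sampling. Our Proposition 1 and the sufficiency half of Theorem 1 adapt these ideas.

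Doron, Moshkovitz, Oh and Zuckerman (2023) and Goodman, Li and Zuckerman (2024) showed that such sources can be "condensed" to a string whose law is close to one with bounded density. Intervals of length $O(n^{-1/2})$ at a fixed level can be deduced from their results. What we add is the optimal exponent for every $\mathcal P$ on a finite set, which to our knowledge is new even for coins, together with the resulting minimax theory. The converse inequality uses a power-mean argument known for biased random walks (Haslegrave, Sauerwald and Sylvester 2022).

Section 2 describes the model and two examples. Section 3 answers question (1), and Section 4 answers question (2). Section 5 treats confidence intervals and point estimates. Section 6 examines sensitivity to the assumptions, and Section 7 discusses the implications. All proofs are in Section 8. Logarithms are natural unless a base is shown.

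## 2. EXPERIMENTS WITH A CONFOUNDED DEVICE

**2.1. The Model.** Subject $i$ has potential outcomes $y_i(0),y_i(1)\in[0,1]$, which are functions of $U$. The parameter of interest is

$$\theta=\frac1n\sum_{i=1}^n\{y_i(1)-y_i(0)\}.$$

We do not assume that the subjects are i.i.d. That assumption would supply an ideal randomizer by itself, since alternating the treatments would then work.

A *device model* $\mathcal S$ is a nonempty set of laws for $R$. We condition on $U$ throughout. A state of nature is therefore a pair $(y,\mu)$ with $\mu\in\mathcal S$, and every pair is allowed. Thus the law of the device may be tailored both to the subjects and to the investigator's plan.

A *design* is a map from $R$ to $X\in\{0,1\}^n$. The data are $R$ and the outcomes $Y_i=y_i(X_i)$. The minimax risk is

$$\rho_n(\mathcal S)=\inf\ \sup_{y,\mu}E_\mu(\hat\theta-\theta)^2,$$

the infimum being over designs and estimators.

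Put $\epsilon_i=2X_i-1$ and $a_i=y_i(0)+y_i(1)-1\in[-1,1]$. Our upper bounds use the centered Horvitz–Thompson estimator $\hat\theta_0=n^{-1}\sum_i\epsilon_i(2Y_i-1)$. It satisfies

$$\hat\theta_0-\theta=\frac1n\sum_i\epsilon_ia_i \tag{2}$$

and

$$\theta=\frac{\hat\theta_0}{2}+\frac{Z}{2n},\qquad Z=\sum_i\epsilon_i\{1-2y_i(1-X_i)\}. \tag{3}$$

Since $|Z|\le n$, we always have $\rho_n\le1/4$. This is the risk of the midpoint of the bounds of Manski (1990), and it requires no device.

**2.2. Reusable Devices.** Let $\Omega$ be a finite set and $\mathcal P$ a nonempty set of laws on $\Omega$.

DEFINITION 1. The model $\mathcal S_m(\mathcal P)$ consists of all laws of $(R_1,\dots,R_m)\in\Omega^m$ under which the conditional law of each $R_j$, given the earlier readings, lies in $\mathcal P$. We call $\mathcal P$ a **reusable device**.

The leading case is the **$\Gamma$-coin**, for $\Gamma\ge1$. Here $\Omega=\{0,1\}$ and the odds of heads lie in $[1/\Gamma,\Gamma]$. We write

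$$p=\frac{\Gamma}{1+\Gamma},\qquad q=1-p,\qquad\gamma=p-q.$$

This is purely a positivity condition, and the graph on $U,R_1,\dots,R_m$ may be complete. If the tosses were independent given $U$, their parity would be nearly fair. Without independence, for every binary function of the tosses there is a law in the model that gives one of its values probability at least $p$ (Santha and Vazirani 1986). So no design can protect even one subject from confounding.

**2.3. Two Examples.** First give each subject his own toss of a $\Gamma$-coin, so that $X_i=R_i$. This amounts to an observational study with hidden bias $\Gamma$. Every estimator then has worst-case risk at least $\gamma^2/4$, for every $n$. This is shown at the end of Section 8.

Now toss the coin only $m=\lfloor\log_2n\rfloor$ times. Label the subjects cyclically with the $2^m$ subsets of the tosses. Treat a subject when his subset contains an even number of heads. Call this the *parity design*. With fair coins it is a form of Hadamard randomization (Bailey and Nelson 2003).

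PROPOSITION 1. *Under the parity design, for every $y$ and every law $\mu$ of the tosses,*

$$E_\mu(\hat\theta_0-\theta)^2\le2\max_w\mu(R=w).$$

For a $\Gamma$-coin the right side is at most $2p^m$, which tends to $0$. Thus the coin that failed in the first example gives uniform consistency in the second.

## 3. EXISTENCE OF UNIFORMLY CONSISTENT PROCEDURES

In this section the device models $\mathcal S_n$ are arbitrary and may change with $n$. The null hypothesis $H_0$ is that there is no arrow from treatment to outcome, that is, $y_i(0)=y_i(1)$ for all $i$.

DEFINITION 2. A sequence of designs and tests is **uniformly consistent** if

(i) the probability of rejection tends to $0$ uniformly over states satisfying $H_0$, and

(ii) for each $\delta>0$, it tends to $1$ uniformly over states with $|\theta|\ge\delta$.

DEFINITION 3. An $\ell$-bit **summary** is a function $s(R)$ with values in $\{0,1\}^\ell$. Its **guessing probability** is $g(s)=\sup_{\mu\in\mathcal S}\max_z\mu(s(R)=z)$.

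THEOREM 1. *The following are equivalent.*

*(a) There are summaries $s_n$ of $o(n)$ bits with $g(s_n)\to0$.*

*(b) $\rho_n(\mathcal S_n)\to0$.*

*(c) There are designs and intervals for $\theta$ whose coverage tends to 1 uniformly and whose maximum length tends to 0.*

*(d) There is a uniformly consistent test of $H_0$.*

Remark: Let $R$ be an infinite binary sequence and let $\mathcal S$ be a fixed, weakly closed set of laws. Then (a) holds if and only if no law in $\mathcal S$ has an atom. An atom bounds every guessing probability from below. If there are no atoms, Dini's theorem shows that the guessing probability of the first $m$ bits tends to $0$. So for such models the parity design is uniformly consistent whenever any design is.

## 4. THE CAPACITY OF A DEVICE

**4.1. Definition.** For a reusable device $\mathcal P$ and a function $f$ on $\Omega$, let $\Lambda(f)=\sup_{P\in\mathcal P}E_Pf$.

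DEFINITION 4. A number $r\ge1$ is **admissible** if there is a law $\nu$ on $\Omega$ such that

$$(E_\nu f^r)^{1/r}\le\Lambda(f)\quad\text{for all }f\ge0. \tag{4}$$

The **capacity** of the device is $c(\mathcal P)=1/\sup\{r: r\text{ is admissible}\}$.

The number $1$ is always admissible, so $0\le c\le1$. When $r$ is large, (4) says that the hidden variables can push the mean of any function nearly up to its maximum on the support of $\nu$.

PROPOSITION 2. *(a) We have $c>0$ if and only if $\sup_{P\in\mathcal P}\max_\omega P(\omega)<1$. In that case $1/c$ is admissible.*

*(b) If the device is a coin whose probability of heads ranges over $[a,b]\subset(0,1)$, then $c$ solves $b^{1/c}+(1-a)^{1/c}=1$. For the $\Gamma$-coin,*

$$c=\log_2(1+1/\Gamma),$$

*and (4) holds at $r=1/c$ with $\nu$ uniform.*

*(c) Suppose a fair $d$-sided die is replaced by an arbitrary one with probability $\lambda<1$. Then*

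$$c=\max_{1\le k<d}\frac{\log\{\lambda+(1-\lambda)k/d\}}{\log(k/d)}.$$

For the $\Gamma$-coin we shall often use

$$p=2^{-c},\qquad 2\le2^{c\Gamma}<e. \tag{5}$$

**4.2. The Main Result.** Suppose the investigator would like to draw from a law $\pi$, such as complete, stratified or clustered randomization. She takes $m$ readings and uses $h(R)$ instead, where $h$ is a fixed table. She cannot in general reproduce $\pi$. But she can make every event that is rare under $\pi$ stay rare.

THEOREM 2. *Let $\mathcal P$ be a reusable device with capacity $c>0$.*

*(a) For each $c'\in(0,c)$ there is a constant $C=C(\mathcal P,c')$ with the following property. For every law $\pi$ on a finite set there are $m$ and $h$ such that*

$$\mu(h(R)\in A)\le C\,\pi(A)^{c'}\quad\text{for all sets }A\text{ and all }\mu\in\mathcal S_m(\mathcal P).$$

*(b) If $\nu$ satisfies (4) at $r=1/c$, then for all $m$ and all $B\subset\Omega^m$,*

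$$\sup_{\mu\in\mathcal S_m(\mathcal P)}\mu(B)\ge\nu^m(B)^c.$$

The constant does not depend on $\pi$, and hence not on the number of subjects. One table serves for all $A$, so it need not be kept secret.

To state the consequence in general, define an *experimental problem* by a set of hidden states $u$, a set of deterministic protocols, and a rule saying which protocols err in which states. A protocol specifies both the experiment and the conclusion to be drawn from it. It may be adaptive, the subjects may interfere with one another, and the conclusion may be a test, an interval or a causal graph.

A *procedure* selects a protocol as a function of finitely many readings. Let $\beta(\mathcal P)$ be the infimum, over procedures, of the supremum over $(u,\mu)$ of the probability of error. Let $\beta_*$ be the same quantity for independent fair tosses.

THEOREM 3. *Let $\mathcal P$ have capacity $c>0$, and let $c'$ and $C$ be as in Theorem 2. In every experimental problem,*

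$$\beta_*^{\,c}\ \le\ \beta(\mathcal P)\ \le\ C\beta_*^{\,c'}.$$

*For the $\Gamma$-coin,*

$$\beta_*^{\,c}\ \le\ \beta(\mathcal P)\ \le\ 5\beta_*^{\,c}.$$

**4.3. Coins.** The last assertion rests on a sharper form of Theorem 2(a). Define

$$K(\Gamma)=\log\frac{2^\Gamma}{1+\Gamma},\qquad\text{so that}\quad0\le K(\Gamma)\le(\Gamma-1)\log2 .$$

THEOREM 4. *Let $\pi$ be a law on $N$ points, with smallest mass $\pi_0>0$.*

*(a) If $m\ge\log_2(1/\pi_0)+\Gamma\log_2(4N)$, there is a table $h$ such that, for every law $\mu$ of $m$ tosses of a $\Gamma$-coin,*

$$\mu(h(R)\in A)\le5\,\pi(A)^{\log_2(1+1/\Gamma)}\quad\text{for all }A. \tag{6}$$

*(b) Fix $\Gamma_0\ge1$ and $\eta>0$. For all large $m$ there is one table which, for every $\Gamma\in[1,\Gamma_0]$ and every such $\mu$, satisfies both (6) and*

$$\mathrm{KL}(Q\,\|\,\pi)\le K(\Gamma)+\eta,$$

*where $Q$ is the law of $h(R)$ and KL is the Kullback–Leibler divergence.*

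By (b), the mutual information between $U$ and the entire assignment can be held to about $\Gamma-\log_2(1+\Gamma)$ bits, whatever the size of the trial. For $\Gamma=2$ this is less than half a bit. The hidden variables can bias any one subject's treatment, but they cannot substantially bias many at once.

Remark: The order $\Gamma$ cannot be improved. Let $\pi$ be uniform on $\{0,1\}^n$, let $k=\lfloor\Gamma\rfloor\le n$, and let $h$ be any table. Let $A$ contain the $2^{n-k}$ most likely values of $h$ under fair tosses. Theorem 2(b) and (5) give a law with $Q(A)\ge1/e$, although $\pi(A)=2^{-k}$. The divergence is then at least $k/e-1$ bits.

**4.4. Computation.** The tables in Theorem 4 are very large. If a small additive error is tolerated, one table of fixed size serves for all $n$.

PROPOSITION 3. *Fix $\Gamma$ and $\eta>0$. There is a deterministic algorithm that takes $O(n)$ tosses of a $\Gamma$-coin, runs in time polynomial in $n$, and returns $X\in\{0,1\}^n$ with*

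$$\mu(X\in A)\le5(|A|/2^n)^c+\eta$$

*for all $A$ and $\mu$. The implied constants depend on $\Gamma$ and $\eta$.*

## 5. CONFIDENCE INTERVALS AND POINT ESTIMATES

We return to the average effect $\theta$ of Section 2.1.

**5.1. Confidence Intervals.** Let $t_n(\alpha)$ be the infimum of those $t$ for which some design and estimator, using finitely many readings, have $\mu(|\hat\theta-\theta|>t)\le\alpha$ in every state.

THEOREM 5. *(a) Fix a reusable device with capacity $c>0$. If $\alpha_n\to0$ and $\log(1/\alpha_n)=o(n)$, then $t_n(\alpha_n)$ is given by (1).*

*(b) For the $\Gamma$-coin, and for all $n$ and $\alpha\in(0,1)$,*

$$t_n(\alpha)^2\le\frac2n\left\{\log2+\frac{\log(5/\alpha)}{c}\right\}.$$

For example, a coin whose odds can be moved by a factor of 2 has efficiency $\log_2(3/2)$, about 58 percent, in the sense of (a). Used once per subject, the same coin gives no shrinking interval.

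**5.2. Point Estimation.** For a reusable device there is no rate between the usual one and complete failure.

THEOREM 6. *(a) If $c(\mathcal P)=0$, then $\rho_n(\mathcal S_m(\mathcal P))=1/4$ for all $n$ and $m$. If $c(\mathcal P)>0$, there is a constant $C(\mathcal P)$ such that*

$$\frac1{512n}\le\inf_m\rho_n(\mathcal S_m(\mathcal P))\le\frac{C(\mathcal P)}n.$$

*(b) For $m$ tosses of a $\Gamma$-coin, and for all $n$, $m$ and $\Gamma$,*

$$10^{-4}\min\left\{1,\frac\Gamma n+p^m\right\}\le\rho_n\le3\left(\frac\Gamma n+p^m\right).$$

So about $\Gamma\log_2n$ tosses attain the best order of risk.

## 6. SENSITIVITY ANALYSIS

**6.1. Unknown Bias.** With the table of Theorem 4(b), the value of $\Gamma\le\Gamma_0$ need not be chosen in advance. If $v$ is a valid P-value under $\pi$, then (6) shows that $\min\{1,5v^c\}$ is valid for the $\Gamma$-coin. Take $\pi$ uniform on $\{0,1\}^n$ and $v=2\exp(-n\hat\theta_0^2/2)$. The result remains significant at level $\alpha$ for every $\Gamma\le\Gamma_0$ with

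$$\Gamma\le\frac{n\hat\theta_0^2/2-\log2}{\log(5/\alpha)}.$$

For a fixed estimated effect, this threshold grows linearly in $n$.

**6.2. Feedback.** In a sequential trial, later subjects may depend on what happened earlier, as in the selection bias of Blackwell and Hodges (1957). Let $\theta$ be the average effect among the subjects actually enrolled. It matters whether they can react to the tosses or only to the treatments.

With *concealed tosses*, the potential outcomes of subject $i$ are arbitrary functions of $U$ and $X_1,\dots,X_{i-1}$.

With *public tosses*, subjects arrive in $n/b$ cohorts of size $b$. A cohort's potential outcomes may depend on the whole past, including earlier tosses. After it arrives, the investigator makes a finite number of tosses, each with odds in $[1/\Gamma,\Gamma]$ given everything before it. She then assigns the cohort, using all she has seen.

THEOREM 7. *(a) With concealed tosses, the minimax risk is at most $3\Gamma/n$.*

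*(b) With public tosses, it lies between $\gamma^2/(12b)$ and $6\Gamma/b$.*

| Design | Subjects react to | Worst-case risk | Uniformly consistent estimate? |
|---|---|---|---|
| One toss each | Nothing | $\ge\gamma^2/4$ | No |
| Parity | Nothing | $\le4n^{-c}$ | Yes |
| Best | Earlier treatments | $\le3\Gamma/n$ | Yes |
| Best | Earlier tosses | Order $1/b$ | If and only if $b\to\infty$ |

Table 1. Results for a $\Gamma$-coin with fixed $\Gamma>1$.

## 7. IMPLICATIONS

An ideal experiment has two features. The investigator controls treatment, and her device is independent of the hidden variables. The first example of Section 2.3 and Theorem 1 show how far control can make up for the loss of independence. Control lets her spread a little unpredictability over many subjects, and some unpredictability is necessary. This does not conflict with RSSW, since an observational study offers no choice of assignment rule.

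Independence retains two advantages. It guarantees full efficiency, and it permits subjects to be assigned one at a time in public. Theorems 3 and 7 measure these advantages.

We have not determined the exact constant in the risk, or in the length of an interval at a fixed level. Nor do we know a polynomial-time design that attains (6) without an additive error.

## 8. PROOFS

We begin with two standard facts about random signs. Write $S_n$ for a sum of $n$ independent fair signs.

LEMMA 1. *Let $\epsilon_1,\dots,\epsilon_n$ be independent fair signs. Let $S=\sum\epsilon_ia_i$, where $a_i\in[-1,1]$ may depend on $\epsilon_1,\dots,\epsilon_{i-1}$. Then $\Pr(|S|>nt)\le2e^{-nt^2/2}$ and $Ee^{S^2/(4n)}\le\sqrt2$.*

*Proof.* Successive conditioning gives $Ee^{\lambda S}\le e^{n\lambda^2/2}$, and the tail bound follows. For the second bound, put $\lambda=G/\sqrt{2n}$ with $G$ an independent standard normal, and average over $G$. □

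For $a\in\{-1,1\}^n$ define $f_a(X)=(\sum\epsilon_ia_i)^2/(4n)$. By (2) and convexity in $a$,

$$\sup_yE_\mu(\hat\theta_0-\theta)^2=\frac4n\max_aE_\mu f_a(X). \tag{7}$$

LEMMA 2. *Fix a design, an estimator and a law $\mu$ for $R$.*

*(a) Some $y$ has $E_\mu(\hat\theta-\theta)^2\ge\frac14\max_x\mu(X=x)$.*

*(b) For each integer $1\le k\le n$, some $y$ has $\mu\{(\hat\theta-\theta)^2\ge k/(32n)\}\ge16^{-k}$.*

*Proof.* (a) Fix $x$ and set the outcomes observed under $x$ to $0$. By (3), the other outcomes can be filled in two ways whose values of $\theta$ differ by $1$. On $\{X=x\}$ the data agree, so the two squared errors average at least $1/4$.

(b) Draw all potential outcomes as independent fair bits, independently of $R$. Given the data, $Z$ in (3) is distributed as $S_n$. By symmetry,

$$\Pr(|\hat\theta-\theta|\ge t)\ge\Pr(S_n\ge2nt).$$

Since $ES_l^4\le3l^2$, the Paley–Zygmund inequality gives $\Pr(S_l\ge\sqrt l/2)\ge3/32$. Split the $n$ signs into $k$ blocks, each of size at least $n/(2k)$. This gives $\Pr(S_n\ge\sqrt{kn/8})\ge16^{-k}$. Take $t=\sqrt{k/(32n)}$ and choose a $y$ that does at least as badly as the average. □

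**Proof of Proposition 1.** Identify subsets with vectors $v\in\{0,1\}^m$. Let $A_v$ be the sum of the $a_i$ over subjects labeled $v$. By (2), the error when $R=w$ is $n^{-1}\sum_vA_v(-1)^{v\cdot w}$. We have $|A_v|\le2n/2^m$ and $\sum_v|A_v|\le n$. By Parseval's identity, the sum over $w$ of the squared errors is $2^mn^{-2}\sum_vA_v^2\le2$. □

**Proof of Theorem 1.**

*(a) implies (b).* Let $s$ have $\ell$ bits and guessing probability $g$. Put $k=\lfloor1/g\rfloor$, so that $1/(2g)\le k\le2^\ell$. The mean of any function of $s$ is at most the average of its $k$ largest values. Draw assignments $h(z)$, $z\in\{0,1\}^\ell$, independently and uniformly. By Lemma 1,

$$E\sum_a\sum_{|B|=k}\exp\sum_{z\in B}f_a(h(z))\le2^n\,2^{\ell k}\,2^{k/2}.$$

Fix an $h$ for which the double sum obeys this bound, and use $X=h(s(R))$. Then $E_\mu f_a\le(n/k+\ell+1/2)\log2$ for all $a$ and $\mu$. By (7), $\rho_n\le6g+3(\ell+1)/n$.

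*(b) implies (c).* Apply Chebyshev's inequality.

*(c) implies (d).* Reject when the interval omits $0$.

*(d) implies (a).* Fix $\delta<1/2$ and let $s$ list the treatments of the first $\lceil2\delta n\rceil$ subjects. Fix a value $z$ of $s$, and let $x$ be a most frequent treatment in $z$. Let $y\equiv0$. Obtain $y'$ by setting $y'_i(1-x)=1$ for those listed subjects who have $z_i=x$.

Then $y$ satisfies $H_0$, while $y'$ has $|\theta|\ge\delta$. The two give the same data on $\{s=z\}$. So $\mu(s=z)$ is at most the sum of the two error probabilities. Hence $g(s)\to0$ for each fixed $\delta$. Let $\delta=\delta_n$ tend to $0$ slowly enough. □

**Proof of Proposition 2.** (a) If $r$ is admissible, apply (4) to the indicator of a most likely point under $\nu$. This gives $\max_\omega\Lambda(1_\omega)\ge|\Omega|^{-1/r}$. So $c=0$ implies $\Lambda(1_\omega)=1$ for some $\omega$. Conversely, if $\Lambda(1_\omega)=1$, the point mass at $\omega$ satisfies (4) for all $r$. When $c>0$, the supremum in Definition 4 is attained because the set of laws $\nu$ is compact.

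(b), (c) Write $f\ge0$ as a nonnegative combination of the indicators of its level sets. In both examples one law in $\mathcal P$ maximizes the probabilities of all these sets, so $\Lambda$ is additive over the combination. By the triangle inequality, (4) need only be checked on indicators.

For the coin, the conditions are $\nu(1)\le b^r$ and $\nu(0)\le(1-a)^r$. They can be met exactly when $b^r+(1-a)^r\ge1$.

For the die, every $k$-set with $k\ge1$ must have $\nu$-mass at most $\{\lambda+(1-\lambda)k/d\}^r$. Some $k$-set has mass at least $k/d$, so the uniform $\nu$ is best. □

For $f$ on $\Omega^m$, write $\Lambda_m(f)=\sup\{E_\mu f:\mu\in\mathcal S_m(\mathcal P)\}$. Conditional laws at different histories can be chosen separately, so

$$\Lambda_m(f)=\Lambda\big(\omega\mapsto\Lambda_{m-1}(f(\omega,\cdot))\big). \tag{8}$$

The next lemma bounds what the hidden variables can gain against a random table. The bound does not grow with $m$.

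LEMMA 3. *Consider either of the following devices:*

*(i) the $\Gamma$-coin, with $K=K(\Gamma)$;*

*(ii) all laws on $J\ge2$ points with no mass above $1/2$, with $p=q=1/2$ and $K=2\log J$.*

*Let $\xi(w)$, $w\in\Omega^m$, be independent copies of a bounded variable $\xi_0$. Then*

$$E\exp\big[p^{-m}\{\Lambda_m(\xi)-\log Ee^{\xi_0}-K\}\big]\le1. \tag{9}$$

*In particular, with probability at least $1-e^{-x}$,*

$$\Lambda_m(\xi)\le\log Ee^{\xi_0}+K+p^mx.$$

*Proof.* Put $\tau=q/p$. Let $A_{(1)}\ge A_{(2)}$ be the two largest of $|\Omega|$ independent copies of a positive bounded variable $A$. We claim that

$$E\,A_{(1)}A_{(2)}^{\tau}\le e^{\tau K}(EA)^{1+\tau}. \tag{10}$$

In case (ii), $\tau=1$. Bound the product by $\sum_{i\ne j}A_iA_j$ to get (10).

In case (i), $\tau=1/\Gamma$, and we may assume $EA=1$. Let $\tilde E$ denote expectation after weighting by $A_1A_2$. Under $\tilde E$, the variables $B_i=1/A_i$ are i.i.d. with mean $1$. Let $b(\cdot)$ be their quantile function. By Hölder's inequality,

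$$E\,A_{(1)}A_{(2)}^\tau=\tilde E\max(B_1,B_2)^{1-\tau}=\int_0^12u\,b(u)^{1-\tau}du\le\left\{\int_0^1(2u)^\Gamma du\right\}^{\tau}=e^{\tau K}.$$

This proves (10).

In both cases, $\Lambda(f)$ is $p$ times the largest value of $f$ plus $q$ times the second largest. Let $V_j$ have the law of $\Lambda_j(\xi)$, and put

$$\phi_j=p^j\log E\exp(p^{-j}V_j).$$

Take $A=\exp(p^{-j}V_j)$. By (8), $\exp(p^{-j-1}V_{j+1})$ is distributed as $A_{(1)}A_{(2)}^\tau$. Since $1+\tau=1/p$, (10) gives

$$\phi_{j+1}\le\phi_j+\tau Kp^{j+1}.$$

Now $\phi_0=\log Ee^{\xi_0}$ and $\tau\sum_{j\ge1}p^j=1$. Hence $\phi_m\le\phi_0+K$, which is (9). The last assertion follows from Markov's inequality. □

The next lemma turns the failure of (4) into a summary that is hard to guess.

LEMMA 4. *Let $0<c'<c(\mathcal P)$. For every large integer $J$ there is a function of a fixed number of readings, with values in $\{1,\dots,J\}$, that takes each value with probability at most $J^{-c'}$ under every law in the model.*

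*Proof.* Choose $r$ with $c'<1/r<c$. Then $r$ is not admissible. So for each $\nu$ there is $f\ge0$ with $E_\nu f^r>\Lambda(f)^r$. After adding a small constant and rescaling, we may assume that $f>0$ and $\Lambda(f)=1$.

The sets $\{\nu:E_\nu f^r>1\}$ are open and cover the simplex, so finitely many functions $f_1,\dots,f_k$ suffice. The minimax theorem then gives weights $w_j\ge0$ summing to $1$, and $\kappa>0$, such that

$$\sum_jw_jf_j(\omega)^r\ge1+2\kappa\quad\text{for every }\omega\in\Omega.$$

Put $F=\max_\omega\sum_jf_j(\omega)^r$ and $\delta=\kappa/F$, and take $J>1/\delta$.

We run a race among $J$ players. Player $z$ has capital $x_z$, initially $J^{-1/r}$, and weight $x_z^r$. The total weight $T$ is initially $1$. As long as no weight exceeds $\delta$, repeat the following steps.

1. Divide the players into $k$ groups so that group $j$ has weight at least $w_jT-\delta$. This is done by filling each group but the last, in order, for as long as its weight stays at most $w_jT$.
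2. Take a reading $\omega$, and multiply each capital in group $j$ by $f_j(\omega)$.

If $T\ge1$, the new total weight is at least

$$(1+2\kappa)T-\delta F\ge(1+\kappa)T,$$

whatever the reading. But $T\le J\delta$ while the race continues. So it stops within a fixed number of readings. Output the first player whose weight exceeds $\delta$.

The groups depend only on earlier readings, and $\Lambda(f_j)=1$. Hence each capital is a positive supermartingale under every law in the model. The winner's capital exceeds $\delta^{1/r}$. By optional stopping, any given player wins with probability at most $(J\delta)^{-1/r}$. This is at most $J^{-c'}$ for large $J$. □

**Proof of Theorem 2.** (a) Take $J$ from Lemma 4, so large that $J^{-c'}\le1/2$. Apply that lemma to $M$ successive blocks of readings. This gives a word in $\{1,\dots,J\}^M$, each letter of which has conditional probability at most $J^{-c'}$ given the earlier letters. Draw the entries of a table $h$ on these words independently from $\pi$. Let $N$ be the size of the support of $\pi$.

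Fix a nonempty subset $A$ of the support. Put $\alpha=\pi(A)$ and $j=\lfloor\log_J(1/\alpha)\rfloor$. Choose $M$ so large that $2^{M-j}\ge N$ for all such $A$. For each word $w$ of length $M-j$, let $\xi(w)$ count its continuations that $h$ maps into $A$. These counts are i.i.d. binomial, and

$$\log Ee^{\xi(w)}\le J^j\alpha(e-1)<2.$$

Each continuation has conditional probability at most $J^{-c'j}\le(J\alpha)^{c'}$. Apply Lemma 3(ii) with $x=N$. With probability at least $1-e^{-N}$, every law in the model gives $\{h\in A\}$ probability at most

$$(J\alpha)^{c'}(3+2\log J).$$

Since $2^Ne^{-N}<1$, some table works for all $A$. Take $C=J(3+2\log J)$.

(b) With $r=1/c$, induction using (4) and (8) gives $\Lambda_m(f)\ge(E_{\nu^m}f^r)^{1/r}$ for all $f\ge0$. Take $f=1_B$. □

**Proof of Theorem 4.** Draw the entries of $h$ independently from $\pi$. We claim that if $\alpha=\pi(A)\ge2^{-m}$, then with probability at least $1-e^{-x}$,

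$$\Lambda_m(1_A\circ h)\le\frac{5e}{3}\alpha^c+\frac{p^mx}{\log2}. \tag{11}$$

If $\alpha>2^{1-\Gamma}$, then $\alpha^c>1/e$ by (5), and there is nothing to prove. Otherwise choose an integer $0\le j\le m$ such that $\sigma=2^j\alpha$ lies in $(2^{-\Gamma},2^{1-\Gamma}]$. For $w\in\{0,1\}^{m-j}$, let $\xi(w)$ count the continuations of $w$ that are mapped into $A$. With $s=\log(1+1/\sigma)$,

$$\log Ee^{s\xi(w)}\le\sigma(e^s-1)=1.$$

Apply Lemma 3(i) to $s\xi$. With probability at least $1-e^{-x}$,

$$\Lambda_m(1_A\circ h)\le p^j\Lambda_{m-j}(\xi)\le\frac{p^j(1+K)+p^mx}{s}.$$

By (5), $p^j=(\alpha/\sigma)^c\le e\alpha^c$. Put $z=2^{\Gamma-1}$. Then $K\le\log z$ and $s\ge\log(1+z)\ge\log2$. The function $\log(1+z)-\frac35\log z$ is smallest at $z=3/2$, where it exceeds $3/5$. Hence $1+K\le5s/3$, and (11) follows.

(a) By (5), the condition on $m$ gives $p^m\le\pi_0^c/(4N)$. Take $x=N$ in (11) and use a union b   over the nonempty sets $A$. Since $5e/3+1/(4\log2)<5$, this proves (6).

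(b) First fix $\Gamma$, take $x=m$, and let $m\to\infty$. By (11), with probability tending to $1$, (6) holds with $4.6$ in place of $5$.

For the divergence, fix an integer $L\ge3N/\eta$. For any law $Q$ on the $N$ points, put $Q'=(\lfloor LQ\rfloor+1)/L$ and $f_Q=\log(Q'/\pi)$. Only finitely many functions $f_Q$ arise, and

$$\mathrm{KL}(Q\|\pi)\le E_Qf_Q,\qquad\log E_\pi e^{f_Q}\le N/L.$$

Apply Lemma 3(i) to each $f_Q\circ h$. With probability tending to $1$, every law $Q$ of $h(R)$ in the model has divergence at most $K(\Gamma)+2\eta/3$.

The models increase with $\Gamma$, and $c$ and $K$ are continuous in $\Gamma$. Choose a finite grid such that each $\Gamma\le\Gamma_0$ has a grid point $\Gamma'\ge\Gamma$ with

$$4.6\,\pi_0^{c(\Gamma')-c(\Gamma)}\le5,\qquad K(\Gamma')\le K(\Gamma)+\eta/3.$$

For large $m$, some table satisfies the preceding bounds at all grid points. It has the required properties. □

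**Proof of Theorem 3.** Take a procedure based on $k$ fair tosses. Let $\pi$ be uniform on $\{0,1\}^k$, and let $A_u$ be the set of strings on which the procedure errs in state $u$. Feed it $h(R)$, with $h$ from Theorem 2(a) or Theorem 4(a), and apply that theorem to every $A_u$. This gives the upper bounds.

Conversely, take a procedure based on $m$ readings, with error sets $B_u\subset\Omega^m$. Finitely many fair tosses can simulate $\nu^m$ to any accuracy in total variation. Therefore $\sup_u\nu^m(B_u)\ge\beta_*$. Now apply Theorem 2(b). □

**Proof of Proposition 3.** We use block-by-block hashing (Nisan and Zuckerman 1996), started from a condensed seed, a strategy also found in Goodman, Li and Zuckerman (2024).

We need the following case of the leftover hash lemma (Impagliazzo, Levin and Luby 1989). Let a binary vector $B$ have no atom above $2^{-2l}$. Let $T$ be an independent uniform binary Toeplitz matrix with $l$ rows. Then $(T,TB)$, with the product taken modulo 2, is within $2^{-l/2}$ of uniform in total variation.

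Put $G=\lceil\Gamma\rceil$. Starting from $s_0\ge3G$, define

$$l_i=\lfloor s_{i-1}/(3G)\rfloor,\qquad s_i=s_{i-1}+l_i.$$

These numbers grow geometrically. So we can fix $s_0$, independently of $n$, such that $\zeta=\sum_i2^{-l_i/2}$ satisfies $5\zeta^c\le\eta$. Let $L$ be the first index with $s_L\ge n$.

Toss blocks $B_L,\dots,B_1$, in that order, where $B_i$ has $2Gl_i$ tosses. By (5), its conditional atoms are at most $2^{-2l_i}$. Then produce $W_0\in\{0,1\}^{s_0}$ from further tosses, using a fixed table from Theorem 4(a) for the uniform law. Set $W_i=(W_{i-1},T_iB_i)$, where the Toeplitz matrix $T_i$ is read from $(2G+1)l_i-1\le s_{i-1}$ bits of $W_{i-1}$. Let $X$ be the first $n$ bits of $W_L$. This takes $O(n)$ tosses and polynomial time.

Suppose for the moment that $W_0$ were uniform and independent of the blocks. By induction and the hash lemma, $W_i$ would be within $\sum_{j\le i}2^{-l_j/2}$ of uniform, given $B_L,\dots,B_{i+1}$. Let $\alpha(B)$ be the fraction of seeds $W_0$ that lead into $A$ for given blocks $B$. We have shown that $E\alpha(B)\le|A|/2^n+\zeta$.

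For the actual seed, apply (6) conditionally on the blocks, and then Jensen's inequality:

$$\mu(X\in A)\le5E\alpha(B)^c\le5(|A|/2^n)^c+5\zeta^c.\qquad\square$$

**Proof of Theorem 5.** Let $\beta_*(t)$ be the minimax probability of $|\hat\theta-\theta|>t$ with fair tosses. By (2) and Lemma 1, $\beta_*(t)\le2e^{-nt^2/2}$. Theorem 3 now gives (b). Letting $c'\uparrow c$, it also gives the upper bound in (a).

For the lower bound we show that, if $t\to0$ and $nt^2\to\infty$,

$$\beta_*(t)\ge\exp\{-(1+o(1))nt^2/2\}. \tag{12}$$

Fix $\eta>0$ and put $\tau=(1+\eta)t$. Under the prior $\Pi_+$, the pairs $(y_i(0),y_i(1))$ are independent. Each equals $(0,1)$ with probability $\tau$, and otherwise is $(0,0)$ or $(1,1)$ with equal chances. Define $\Pi_-$ with $(1,0)$ in place of $(0,1)$. By Chernoff's bound,

$$\Pi_\pm(\pm\theta\le t)\le\exp\left\{-\frac{\eta^2nt}{2(1+\eta)}\right\}. \tag{13}$$

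For any design, the signs $W_i=\epsilon_i(2Y_i-1)$ are i.i.d. with mean $\pm\tau$ and are independent of the tosses. Together with the tosses, they determine the data. Their density relative to fair signs is $\prod_i(1\pm\tau W_i)$. The event $|\sum W_i|\le2\sqrt n$ has probability at least $3/4$ under fair signs. On it, both densities are at least

$$(1-\tau^2)^{n/2}\left(\frac{1-\tau}{1+\tau}\right)^{\sqrt n}=\exp\{-(1+o(1))n\tau^2/2\}.$$

Hence $\Pr_+(\hat\theta\le0)+\Pr_-(\hat\theta>0)$ is at least $3/4$ of this quantity. Outside the events in (13), these outcomes are errors larger than $t$. Since $t\to0$, the bound in (13) is negligible by comparison. Letting $\eta\to0$ proves (12).

Now take $t=(1-\eta)\sqrt{2\log(1/\alpha_n)/(cn)}$ for a fixed $\eta\in(0,1)$. By Theorem 3 and (12), the minimax error is at least $\alpha_n^{(1-\eta)^2+o(1)}$. This exceeds $\alpha_n$ for large $n$. □

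**Proof of Theorem 6.** (a) If $c=0$, Proposition 2(a) shows that some string of readings can have probability arbitrarily near $1$. Lemma 2(a) and (3) then give $\rho_n=1/4$.

If $c>0$, Lemma 2(b) with $k=1$ gives the lower bound. Theorem 2(a) and Lemma 1 give a design with

$$\mu(|\hat\theta_0-\theta|>t)\le2Ce^{-c'nt^2/2}$$

for all $t$ and all states. Integration gives the upper bound.

(b) Draw the table uniformly, and sum (9) over the $2^n$ functions $f_a\circ h$. By Lemma 1, some table has

$$\Lambda_m(f_a\circ h)\le\tfrac12\log2+K+p^mn\log2\quad\text{for all }a.$$

By (7), the risk is at most $4\log2\,(\Gamma/n+p^m)$.

The model gives some string probability $p^m$, so Lemma 2(a) yields $\rho_n\ge p^m/4$. Next apply Lemma 2(b) to fair tosses, with $k=\min\{\lfloor\Gamma\rfloor,n\}$. By Theorem 2(b) and (5), the probability of its event can be raised to $16^{-kc}\ge e^{-4}$. Thus

$$\rho_n\ge\frac{e^{-4}}{64}\min\{1,\Gamma/n\}.$$

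The average of these two lower bounds exceeds the one stated. □

**Proof of Theorem 7.** (a) Use Theorem 4(b), with $\pi$ uniform on $\{0,1\}^n$ and $\eta=\frac12\log2$. Given $U$, identity (2) holds with $a_i$ a function of the earlier treatments. Let $S=\sum\epsilon_ia_i$. The inequality $E_Qf\le\mathrm{KL}(Q\|\pi)+\log E_\pi e^f$ and Lemma 1 give $E_QS^2/(4n)\le\Gamma\log2$. So the risk is at most $3\Gamma/n$.

(b) For the upper bound, apply the design of Theorem 6(b) to each cohort, with at least $\Gamma\log_2b$ fresh tosses. Each cohort's estimate has conditional risk at most $6\Gamma/b$. By convexity, so does their average.

For the lower bound we tilt the uniform law by a bounded factor, in the manner of Reingold, Vadhan and Wigderson (2004). Fix the design and the observed history before a cohort. Start from the law under which the cohort's potential outcomes and the new tosses are all independent fair bits. Let $Z$ be the cohort's part of the sum in (3). Given the tosses and the observed outcomes, $Z$ is distributed as $S_b$.

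Form two worlds by multiplying this law by $1\pm\gamma\,\mathrm{sign}(Z)$. Given the potential outcomes, the probabilities of any two strings of tosses have ratio at most $(1+\gamma)/(1-\gamma)=\Gamma$. So each world belongs to the model: draw the potential outcomes first, and then the tosses from their conditional law. Do this for every cohort.

By the symmetry of $S_b$, the observed data have the same law in both worlds. Later rounds depend on a cohort only through what was observed. Hence, by (3),

$$E_\pm(\theta\mid\text{data})=\frac{\hat\theta_0}{2}\pm\frac{\gamma E|S_b|}{2b}.$$

The two risks of any estimator therefore average at least $\{\gamma E|S_b|/(2b)\}^2$. Hölder's inequality gives

$$E|S_b|\ge\frac{(ES_b^2)^{3/2}}{(ES_b^4)^{1/2}}\ge\sqrt{b/3},$$

and the lower bound follows. □

Finally, apply the last construction with $b=1$ and $X_i=R_i$. The rounds are then i.i.d., so all potential outcomes can be drawn in advance and no feedback is used. Since $E|S_1|=1$, the bound is $\gamma^2/4$, as claimed in Section 2.3.
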